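\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DJS}{D_{\rm JS}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}

\title{Likelihood-free Model Choice among Three or More Categorical Simulators:
Near-Optimal Sample Sizes and the Cost of Scoring Models Separately}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

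\begin{abstract}
When likelihoods are available, nothing is lost by giving each candidate model its own score and choosing the best one. We show that this fails for simulators. Consider a fixed number $L\geq 3$ of fully specified simulators with i.i.d.\ output in a common countable set of categories, one of which generated the data. Suppose that an oracle, who knows the $L$ distributions up to a common relabeling of the categories, can find the true one from $n$ observations and $n$ draws per simulator. We ask what common sample size guarantees the same without this knowledge. For the best scoring criterion the answer is of order $n^{2}$. For the best unrestricted rule it is $n^{7/4-3/(2L)}$ up to logarithmic factors, which is $n^{5/4}$ for three models. More generally, for an oracle with $n$ observations and $N\geq n$ draws, and a rule with $n'\geq Cn$ observations, we find the least sufficient number of draws $N'\geq\max(n',N)$ up to logarithmic factors. The rule that attains these bounds pools the categories by their randomly rounded counts under all the simulators, the wrong ones included. The analysis rests on the Jensen--Shannon divergence retained by this quantization.
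\end{abstract}

\section{Introduction}\label{sec:intro}

Model choice is usually organized around a scoring criterion. Each candidate receives a number, computed from that candidate and the data, and the numbers are compared. With likelihoods this loses nothing, since the posterior odds of two models do not depend on what other models are under consideration. For simulator-based models, which can be sampled but have no tractable likelihood, \citet{corander2022} built a criterion of the same kind, the JSD-Razor, from the Jensen--Shannon divergence (JSD) between observed and simulated category frequencies. They assume a known finite set of categories and set aside the very large alphabets of \citet{kelly2013}. They close by asking for more refined scoring criteria and, with continuous output in mind, how the information lost by quantization depends on the scheme and the sample size.

Here we ask how good any likelihood-free scoring criterion can be, and how well one can do without being tied to scores. We consider a fixed number $L$ of fully specified categorical simulators, one of which is true. Nothing is assumed about the number of categories or their probabilities. The benchmark is an oracle who knows all $L$ distributions, but not which category carries which name. Suppose that the oracle succeeds with $n$ observations and $n$ draws from each simulator. For $L\geq3$ we prove that the common sample size needed to succeed on all such problems is
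\[
\text{of order } n^{2}\ \text{ for scoring criteria},\qquad
n^{\frac74-\frac{3}{2L}}\ \text{ up to logarithms for unrestricted rules}.
\]
We also determine, up to logarithms, the trade-off between observations and simulations. When the oracle's number of draws $N$ exceeds $n^{(L+1)/2}$ by a suitable logarithmic factor, one rule matches the oracle to within constant factors in both sample sizes. With the same data, every scoring criterion needs order $nN$ draws.

The reason for the gap is that a plainly wrong simulator can be informative. Two good models may differ only on categories that are rare under both. A third model may emit those categories often, and thereby show which ones belong together. A score computed from one simulator cannot use this. Our rule, the \emph{pooled razor}, quantizes the categories by their rounded counts under all the simulators, and then compares the models on the resulting cells.

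The benchmark is that of competitive testing, introduced by \citet{acharya2011}. The closest earlier work is \citet{acharya2012}, who treat two distributions and equal sample sizes. They prove that about $n^{3/2}$ samples suffice and about $n^{7/6}$ are necessary. Our general formula also holds for $L=2$, where it returns the exponent $7/6$. The exponent for $L\geq3$ comes from a term that plays no role for two models. Classification from training sequences on a fixed alphabet goes back to \citet{gutman1989}, whose statistic is a weighted JSD. The minimax trade-off between observations and simulations, for two simulators with a given alphabet size and separation, is due to \citet{gerber2024}; see also \citet{gerber2023}.

The dependence of approximate Bayesian computation (ABC) for model choice on its summaries was analyzed by \citet{robert2011} and \citet{marin2014}. Classifiers trained on the output of all the candidates are in practical use \citep{pudlo2016}, and our results give a setting where joint training is provably necessary for optimality. Pooling categories with equal counts is the idea of \citet{good1953}, applied to classification by \citet{acharya2013}. Counting distinguishable probability levels on a square-root scale is familiar from the study of profiles, see \citet{hao2020}. Other borrowed ideas are credited where they are used.

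\section{Simulator-based Models with Unknown Categories}\label{sec:models}

This section fixes the sampling model, the benchmark and the notion of a scoring criterion. An example shows why raw frequencies are inadequate in this setting.

\subsection{Rules and Patterns}

Let ${\cal A}$ be a countably infinite set of categories, and let $\bP=(P_1,\ldots,P_L)$ be probability distributions on ${\cal A}$. Each $P_l$ is the output law of a simulator with its parameters fixed. The data $\bD=(D_1,\ldots,D_n)$ are i.i.d.\ from one of them, written $\bD\sim P_l$. Independently, $\bX^{(l)}$ consists of $N$ i.i.d.\ draws from $P_l$, and $\bX_N=(\bX^{(1)},\ldots,\bX^{(L)})$.

An \emph{$(n,N)$-rule} is a possibly randomized map from $(\bD,\bX_N)$ to $\{1,\ldots,L\}$. A procedure that allocates at most $N$ calls adaptively is a special case, since it can read them off $\bX_N$.

The \emph{pattern} of an array of categories is the partition of its positions according to equality of the entries. A rule is \emph{label-blind} if it depends on $(\bD,\bX_N)$ only through the pattern.

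\subsection{The Benchmark and Scoring Criteria}

\begin{definition}
A pair $a\neq b$ is \emph{$(n,N)$-resolvable in $\bP$} if some label-blind $(n,N)$-rule returns $l$ with probability at least $2/3$ when $\bD\sim P_l$, for $l=a$ and $l=b$. The family $\bP$ is \emph{$(n,N)$-resolvable} if one such rule does so for all $l$. In both cases the rule may depend on $\bP$, and we call it an oracle.

An $(n',N')$-rule is \emph{$(n,N)$-competitive} if, for every $(n,N)$-resolvable $\bP$ and every $l$, it returns $l$ with probability at least $2/3$ when $\bD\sim P_l$.
\end{definition}

A competitive rule cannot depend on $\bP$, but it need not be label-blind. If any rule succeeds on all relabelings of a finitely supported $\bP$, then averaging over relabelings gives a label-blind rule that succeeds. So the benchmark is the best performance possible on the problem at hand when the names of the categories carry no information.

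\begin{definition}
A rule is a \emph{scoring criterion} if it returns the $l$ that minimizes a score $S_l(\bD,\bX^{(l)},\omega)$. The real functions $S_l$ are arbitrary, $\omega$ is shared auxiliary randomness, and ties are broken by an order depending only on $\omega$.
\end{definition}

This covers every penalized discrepancy between the data and a model's own simulations. It also covers ABC estimates of the evidence with summaries and tolerance fixed in advance.

\begin{example}
Let $P_2$ be the point mass at a category $o$. Let $P_1$ give mass $1/2$ to $o$ and spread the rest evenly over $k$ other categories. This family is $(2,1)$-resolvable: return $2$ when both observations equal the draw from $P_2$.

Now fix any large sample sizes, let $k\to\infty$, and take $\bD\sim P_1$. With high probability no category except $o$ is repeated. The JSD between observed and simulated frequencies is then close to $\frac12\ln2\approx0.35$ for the true model, and close to $\frac34\ln\frac43\approx0.22$ for the wrong one. Minimizing the raw JSD is therefore not competitive, however large the samples are.
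\end{example}

Below, $c$, $C$ and $n_0$ are positive constants that depend only on $L$, and on an error level $\delta$ where one appears. They may change from line to line. We use the inequalities of Hoeffding, Chernoff, Bernstein and Efron--Stein, and the bounded differences inequality, as in \citet{boucheron2013}.

\section{The Jensen--Shannon Divergence Available from Simulations}\label{sec:jsd}

We first recall the JSD as the information that one draw carries about its source. We then show that success with $n$ observations forces a single observation to carry information of order $1/n$. This one inequality serves for both the upper and the lower bounds.

\subsection{JSD and Quantizers}

Let $\sigma=\pm1$ be a fair sign, and let $V$ have law $P$ if $\sigma=1$ and law $Q$ otherwise. Then $\DJS(P,Q)$ is the mutual information $I(\sigma;V)$ \citep{lin1991}, and $\DJS^{1/2}$ is a metric \citep{endres2003}. Apply Pinsker's inequality and the $\chi^2$ upper bound on the Kullback--Leibler divergence to the conditional law of $\sigma$. This gives
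\begin{equation}\label{eq:tri}
\tfrac12E\left[E(\sigma\mid V)^2\right]\leq I(\sigma;V)\leq E\left[E(\sigma\mid V)^2\right]\leq \TV(P,Q),
\end{equation}
where $\TV$ is half the $\ell_1$ distance; cf.\ \citet{topsoe2000}.

For a pair $a,b$ put
\[
r_i=\frac{P_a(i)+P_b(i)}2,\qquad \eps_i=\frac{P_a(i)-P_b(i)}{P_a(i)+P_b(i)}.
\]
Categories with $r_i=0$ are ignored when this pair is analyzed. A \emph{quantizer} is a map $\phi$ from ${\cal A}$ to a countable set of labels. The \emph{cell} with label $u$ is $\phi^{-1}(u)$, and we write
\[
R_u=\sum_{\phi(i)=u}r_i,\qquad e_u=\frac1{R_u}\sum_{\phi(i)=u}r_i\eps_i,\qquad \Delta(\phi)=\sum_uR_ue_u^2 .
\]
The cell is \emph{occupied} if $R_u>0$. Otherwise we set $e_u=0$. By Equation~(\ref{eq:tri}), the quantized distributions satisfy
\begin{equation}\label{eq:delta}
\tfrac12\Delta(\phi)\leq\DJS(\phi P_a,\phi P_b)\leq\Delta(\phi)\leq1 .
\end{equation}

\subsection{A Necessary Condition for Model Choice}

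Let $W\sim P_a$ if $\sigma=1$ and $W\sim P_b$ otherwise, independently of the simulations. Define
\[
J_N=I\bigl(\sigma;\text{ the pattern of }(W,\bX_N)\bigr).
\]
This is the part of $\DJS(P_a,P_b)$ that an oracle can reach with $N$ draws from each of the $L$ simulators. For the lower bounds, $\bP$ is first drawn from a prior, independently of $\sigma$, and we use instead
\[
J^{\ast}_N=I\bigl(\sigma;(W,\bX_N)\bigr),
\]
with $\bP$ integrated out. Both quantities are nondecreasing in $N$.

\begin{lemma}\label{lem:one}
Let $n\leq N$. Suppose that an $(n,N)$-rule is right with probability at least $0.65$ both when $\bD\sim P_a$ and when $\bD\sim P_b$.
\begin{enumerate}
\item[(i)] If $\bP$ is fixed and the rule is label-blind, then $J_{11N}\geq1/(400n)$.
\item[(ii)] If $\bP$ is random, the probabilities being averaged over the prior, then $J^\ast_{11N}\geq1/(400n)$.
\end{enumerate}
\end{lemma}

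\begin{proof}
Given $\bP$, take $10n$ independent copies $(\sigma_j,W_j)$ of $(\sigma,W)$. Let $V$ be the array $(W_1,\ldots,W_{10n},\bX_N)$ in case (ii), and its pattern in case (i).

Consider the following experiment, which uses only $V$ and the signs. Draw a new fair sign $s$, and give the rule the first $n$ of the $W_j$ with $\sigma_j=s$ as its data. Declare success if there are $n$ such points and the rule returns the model corresponding to $s$. By Hoeffding's inequality, success has probability at least $0.65(1-e^{-3.2})>0.62$.

If the signs were independent of $V$, the set $\{j:\sigma_j=s\}$ would be independent of $(s,V)$, and success would have probability at most $1/2$. Data processing and Pinsker's inequality therefore give
\[
\frac1{40}\leq I(\sigma_1,\ldots,\sigma_{10n};V)\leq\sum_{j=1}^{10n}I\bigl(\sigma_j;V\mid(\sigma_k)_{k\neq j}\bigr).
\]
The second inequality follows from the chain rule and the independence of the signs. Given the other signs, the $W_k$ with $k\neq j$ are fewer than $10n$ additional draws from $P_a$ and $P_b$. Each summand is thus at most $J_{N+10n}$ in case (i), and at most $J^\ast_{N+10n}$ in case (ii).
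\end{proof}

\section{Likelihood-free Model Choice based on the Pooled Razor}\label{sec:razor}

We now define the rule and state the main results. The rule is then analyzed in three steps.

\subsection{Definition of the Pooled Razor}

Fix $\delta\in(0,1/6]$ and put $\delta'=\delta/(10L)$. Given the benchmark sizes $n_0\leq n\leq N$ and the available sizes $(n',N')$, set
\[
M=\lceil C_1(N+n\ln^2N)\rceil,\qquad M'=N'/8,\qquad\Lambda=10\ln M,\qquad\kappa=3\sqrt\Lambda .
\]
The constant $C_1$ is chosen large first, and then $n_0$. In particular $M\leq N^4$, so that $\Lambda\leq40\ln N$.

For an integer $x\geq\Lambda$, let $s(x)$ be the largest of $1,2,4,\ldots$ with $s(x)^2\Lambda\leq x$. Put $s(x)=1$ for $0\leq x<\Lambda$. The \emph{rounding} $\tilde x$ of $x$ is a $\Bin(x,1/2)$ variable conditioned to be a multiple of $s(x)$.

The pooled razor uses three independent batches of simulations.
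\begin{enumerate}
\item \emph{Pooling.} Take $\Poi(M)$ draws from each simulator, and let $x_l(i)$ be the count of category $i$ under simulator $l$. Round all the counts independently, and put
\[
\phi(i)=(\tilde x_1(i),\ldots,\tilde x_L(i)).
\]
Unseen categories get the label $0$. The labels $\phi(i)$ are independent across $i$.

\item \emph{Training.} Take $\Poi(M')$ draws from each simulator. For an ordered pair $a\neq b$, let $A_u$ and $B_u$ be the numbers of draws from $P_a$ and $P_b$ in cell $u$. Call $u$ \emph{light} if $\sqrt{u_a}\leq2\kappa$ and $\sqrt{u_b}\leq2\kappa$, and \emph{heavy} otherwise. For each of these two classes ${\cal C}$ form the discriminator
\begin{equation}\label{eq:g}
g_u=\frac{A_u-B_u}{A_u+B_u}\,\mathbf 1\{u\in{\cal C}\},\qquad 0/0:=0.
\end{equation}

\item \emph{Elimination.} Take $n'$ draws $X^{(a)}_j$ from each $P_a$. For each $b\neq a$ and each class put $\zeta_j=g_{\phi(X_j^{(a)})}-g_{\phi(D_j)}$, and eliminate $a$ if
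\begin{equation}\label{eq:test}
\sum_{j=1}^{n'}\zeta_j>t\Bigl(\sum_{j=1}^{n'}\zeta_j^2\Bigr)^{1/2},\qquad t=\sqrt{2\ln(2L/\delta)}.
\end{equation}
\end{enumerate}
If the batches would take more than $N'$ draws from some simulator, nothing is eliminated. The rule returns the first surviving index, or $1$ if there is none.

\subsection{Main Results and Outline}

The number of simulations needed is governed by
\begin{equation}\label{eq:xi}
\Xi=\frac{n^2}{n'}\,N^{\frac{L-1}{L+1}}+\frac{n^{4/3}}{(n')^{1/3}}\,N^{\frac{L-2}{L}} .
\end{equation}

\begin{theorem}\label{thm:main}
Fix $L\geq2$, and let $n_0\leq n\leq N$.
\begin{enumerate}
\item[(i)] The pooled razor with $\delta=1/6$ is $(n,N)$-competitive whenever
\begin{equation}\label{eq:suff}
n'\geq Cn\qquad\text{and}\qquad N'\geq C\,(n'+N+\Xi\ln^4N).
\end{equation}
\item[(ii)] If $n'\geq n$, $N'\geq\max(n',N)$, and some $(n',N')$-rule is $(n,N)$-competitive, then $N'\geq c\,\Xi/\ln N$.
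\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:exp}
Fix $L\geq3$, put $\gamma_L=\frac74-\frac3{2L}$, and let $n\geq n_0$. The least $m\geq n$ for which some $(m,m)$-rule is $(n,n)$-competitive satisfies
\[
c\,n^{\gamma_L}/\ln n\leq m\leq C\,n^{\gamma_L}\ln^3n .
\]
\end{corollary}

\begin{proof}
For $N=n$ the second term of $\Xi$ is $n^{4\gamma_L/3}/(n')^{1/3}$. The first is at most $n^{2\gamma_L}/n'$, because $\frac{L-1}{L+1}\leq\frac{3(L-2)}{2L}$ for $L\geq3$. Apply part (ii) with $n'=m$, and part (i) with $n'$ a small constant fraction of $m$.
\end{proof}

\begin{theorem}\label{thm:score}
Fix $L\geq3$, and let $n_0\leq n\leq N$.
\begin{enumerate}
\item[(i)] If $N'\geq\max(n',N)$ and a scoring criterion with sizes $(n',N')$ is $(n,N)$-competitive, then
\[
N'\geq c\min\bigl(nN,\ n^2N/\sqrt{n'}\bigr).
\]
In particular, $N'\geq cn^2$ when $N=n$.
\item[(ii)] For $m\geq Cn^2$ there is an $(n,n)$-competitive scoring criterion with sizes $(m,m)$.
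\end{enumerate}
\end{theorem}

For example, suppose that $n\ln^4N\leq N^{2/(L+1)}$ and $n'=\lceil Cn\rceil$. Then the pooled razor needs $O(N)$ draws, while a scoring criterion needs at least $cnN$.

Step One shows that $\phi$ retains, in expectation, a constant fraction of the JSD available to the oracle. Step Two turns this into a statement with high probability and counts the cells. Step Three finds the power of the test in Equation~(\ref{eq:test}). The two theorems are proved in Section~\ref{sec:prop}.

\subsection{Step One: The Information Retained by Pooling}

Rounding leaves only $O(\sqrt\Lambda)$ possible values per standard deviation of a count. Nevertheless, one further thinning makes its effect negligible. The construction is a binomial analogue of the discrete Gaussian convolution theorem of \citet{peikert2010}.

\begin{lemma}\label{lem:round}
Let $x\geq0$ be an integer, and given $\tilde x$ let $z\sim\Bin(\tilde x,1/2)$. Then
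\[
\TV\bigl(\text{law of }z,\ \Bin(x,1/4)\bigr)\leq xM^{-5},\qquad
\Pr\bigl(|\tilde x-x/2|>\sqrt{x\Lambda}\bigr)\leq xM^{-5}.
\]
\end{lemma}

The proof is a Fourier computation, given in Appendix~\ref{app:round}.

\begin{proposition}\label{prop:retain}
For every $\bP$ and every pair $a\neq b$,
\[
\bigl(E\,\DJS(\phi P_a,\phi P_b)\bigr)^{1/2}\geq(J_{11N}/2)^{1/2}-2\sqrt L\,M^{-2}.
\]
\end{proposition}

\begin{proof}
Thin every coordinate of every $\phi(i)$ independently with probability $1/2$, obtaining an array $z=(z(i))_{i\in{\cal A}}$. Let $z^\ast$ be an array with independent entries $z^\ast_l(i)\sim\Poi(MP_l(i)/4)$. A $1/4$-thinning of the counts $x_l(i)$ has the law of $z^\ast$. Hence Lemma~\ref{lem:round} bounds the total variation distance between the laws of $z$ and $z^\ast$ by
\[
\sum_{l,i}E[x_l(i)]\,M^{-5}=LM^{-4}.
\]
Take $(\sigma,W)$ independent of these arrays. Let $V(z)$ consist of the vector $z(W)$ and the multiset of the nonzero vectors $z(i)$. Equation~(\ref{eq:tri}) and the triangle inequality for $\DJS^{1/2}$ give
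\[
I(\sigma;V(z))^{1/2}\geq I(\sigma;V(z^\ast))^{1/2}-2\sqrt L\,M^{-2}.
\]

The array $z^\ast$ holds the counts of $L$ samples with independent $\Poi(M/4)$ lengths. By ordering each sample at random, the joint pattern of $W$ and these samples can be generated from $V(z^\ast)$. The lengths are independent of $\sigma$, and with probability at least $1/2$ they are all at least $11N$. So $I(\sigma;V(z^\ast))\geq J_{11N}/2$.

If $\phi(i)=\phi(j)$, then interchanging $i$ and $j$ preserves the conditional law of $z$ given $\phi$. The law of $V(z)$ given $(\sigma,W,\phi)$ therefore depends only on $(\phi,\phi(W))$. By data processing,
\[
I(\sigma;V(z))\leq I(\sigma;\phi(W)\mid\phi)=E\,\DJS(\phi P_a,\phi P_b).\qedhere
\]
\end{proof}

\subsection{Step Two: Geometry of the Cells and Concentration}

Put $\xi_l(i)=\sqrt{MP_l(i)/2}$. A label $u$ is \emph{admissible for $i$} if $|\sqrt{u_l}-\xi_l(i)|\leq\kappa$ for all $l$. We call $\phi$ admissible if $\phi(i)$ is admissible for $i$, for every $i$.

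For $x\sim\Poi(\lambda)$ we have $\Pr(|\sqrt x-\sqrt\lambda|>\sqrt\Lambda)\leq2\lambda e^{-\Lambda}$. For $\lambda\geq1$ this follows from the Chernoff bound. For $\lambda<1$ it follows from $\Pr(x\geq k)\leq\lambda/k!$ with $k=\lceil\Lambda\rceil$. Also, $|\tilde x-x/2|\leq\sqrt{x\Lambda}$ implies $|\sqrt{\tilde x}-\sqrt{x/2}|\leq\sqrt{2\Lambda}$. Using Lemma~\ref{lem:round} and summing over $l$ and $i$, we obtain
\begin{equation}\label{eq:adm}
\Pr(\phi\text{ is not admissible})\leq3LM^{-4}.
\end{equation}

Fix $a\neq b$. Call $u$ \emph{far} if $|\sqrt{u_a}-\sqrt{u_b}|>4\kappa$, and \emph{near} otherwise. Every light label is near.

\begin{lemma}\label{lem:geom}
Let $\phi$ be admissible, and put $\eta=160\kappa^2/M$.
\begin{enumerate}
\item[(i)] An occupied far cell satisfies $R_ue_u^2\geq\frac1{324}\sum_{\phi(i)=u}r_i\eps_i^2\geq1/M$. An occupied heavy cell satisfies $R_u\geq1/M$.
\item[(ii)] If a near label is admissible for both $i$ and $j$, possibly equal, then $r_i\eps_j^2\leq\eta$.
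\item[(iii)] The numbers of occupied near cells and of occupied light cells are at most, respectively,
\[
K_0=CN^{\frac{L-1}{L+1}}\ln^3N\qquad\text{and}\qquad K_1=CN^{\frac{L-2}L}\ln^4N .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\alpha_i=\xi_a(i)$ and $\beta_i=\xi_b(i)$. With $\vartheta_i=(\alpha_i+\beta_i)^2/(\alpha_i^2+\beta_i^2)\in[1,2]$,
\[
Mr_i=\alpha_i^2+\beta_i^2,\qquad
\eps_i=\vartheta_i\,\frac{\alpha_i-\beta_i}{\alpha_i+\beta_i},\qquad
Mr_i\eps_i^2=\vartheta_i(\alpha_i-\beta_i)^2 .
\]

(i) In a far cell, both ratios $(\alpha_i\pm\beta_i)/(\sqrt{u_a}\pm\sqrt{u_b})$ lie in $[1/2,3/2]$. So the $\eps_i$ in the cell have the same sign and differ by a factor of at most $18$. This gives the first inequality. The second holds because $Mr_i\eps_i^2\geq4\kappa^2\geq324$. In a heavy cell, $\max(\alpha_i,\beta_i)\geq\kappa\geq1$.

(ii) We have $|\alpha_j-\beta_j|\leq6\kappa$, so $Mr_j\eps_j^2\leq72\kappa^2$. Also $\alpha_i\leq\alpha_j+2\kappa$ and $\beta_i\leq\beta_j+2\kappa$, so $Mr_i\leq2Mr_j+16\kappa^2$. Multiply by $\eps_j^2\leq1$.

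(iii) Since $\tilde x\leq x$, the power of two $s(\tilde x)$ divides $s(x)$, and hence divides $\tilde x$. For an integer $k\geq0$, the rounded values in $[k^2,(k+1)^2]$ are thus multiples of $s(k^2)\geq\max(1,k/(2\sqrt\Lambda))$. There are at most $6\sqrt\Lambda$ of them.

Let $\rho\geq2\kappa$. If $\sqrt{\phi_l(i)}>\rho$, then $P_l(i)\geq\rho^2/(2M)$. So at most $2LM/\rho^2$ occupied cells have a coordinate above $\rho^2$. Of the other possible labels, at most $C\Lambda(\rho\sqrt\Lambda)^{L-1}$ are near, because $u_a$ then leaves at most $C\Lambda$ values for $u_b$. At most $C\Lambda^2(\rho\sqrt\Lambda)^{L-2}$ are light.

Take $\rho=M^{1/(L+1)}\Lambda^{-1/2}$ for the near cells and $\rho=M^{1/L}\Lambda^{-1/2}$ for the light cells. Both exceed $2\kappa$ when $n_0$ is large. The resulting bounds are $C\Lambda M^{(L-1)/(L+1)}$ and $C\Lambda^2M^{(L-2)/L}$. Finally, $M\leq CN\ln^2N$.
\end{proof}

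\begin{proposition}\label{prop:conc}
Suppose that the pair $a,b$ is $(n,N)$-resolvable in $\bP$. With probability at least $1-2\delta'$, the quantizer $\phi$ is admissible and $\Delta(\phi)\geq10^{-6}/n$.
\end{proposition}

\begin{proof}
Condition on admissibility throughout. This event is an intersection of events concerning single categories, so the labels remain independent. Put
\[
Z_u=R_ue_u^2,\qquad Z=\sum_{u\text{ near}}Z_u,\qquad F=\sum_{i:\ \phi(i)\text{ far}}r_i\eps_i^2,\qquad Y=Z+F .
\]
Jensen's inequality and Lemma~\ref{lem:geom}(i) give $\Delta(\phi)\leq Y\leq324\,\Delta(\phi)$. Lemma~\ref{lem:one}(i), Proposition~\ref{prop:retain}, and Equations~(\ref{eq:delta}) and (\ref{eq:adm}) give
\[
EY\geq1/(1000n).
\]

The contribution of category $i$ to $F$ is random only if some near label is admissible for $i$. In that case it is at most $\eta$. Hence $\Var F\leq\eta\,EF$.

For $Z$ we use the Efron--Stein inequality $\Var Z\leq\sum_iE(Z-Z^{(i)})_+^2$, where $Z^{(i)}$ is the value after resampling $\phi(i)$. For a near label $u$, let $\bar r_u$ and $\bar\eps_u$ be the suprema of $r_i$ and $|\eps_i|$ over the $i$ for which $u$ is admissible. Then $|e_u|\leq\bar\eps_u$, and $\bar r_u\bar\eps_u^{\,2}\leq\eta$ by Lemma~\ref{lem:geom}(ii). We have
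\[
Z_u=\max_{y\in\mathbb R}\sum_{\phi(i)=u}r_i(2\eps_iy-y^2),
\]
with the maximum attained at $y=e_u$. Keeping this value of $y$ after a change shows two things. Removing $i$ from cell $u$ lowers $Z_u$ by at most $2r_i\bar\eps_u|e_u|$. Inserting $i$ into cell $u$ lowers $Z_u$ by at most $3r_i\bar\eps_u|e_u|$, and trivially by at most $Z_u$.

The squared removal losses sum to at most $4\eta Z$. The squared insertion losses of cell $u$, summed over $i$ and averaged over the resampled labels, are at most
\[
\sum_i\Pr(\phi(i)=u)\min\bigl(3r_i\bar\eps_u|e_u|,\,Z_u\bigr)^2
\leq\min\bigl(9\eta\,e_u^2\,ER_u,\ \ 3\bar\eps_u^{\,2}Z_u\,ER_u\bigr).
\]
If $ER_u\leq8\Lambda\bar r_u$, the second entry is at most $24\Lambda\eta Z_u$. Otherwise the Chernoff bound gives $\Pr(R_u<ER_u/2)\leq e^{-\Lambda}$. The first entry then has mean at most $18\eta\,EZ_u+9\eta e^{-\Lambda}ER_u$. Since $\sum_uER_u\leq1$,
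\[
\Var Z\leq(8+48\Lambda)\,\eta\,EZ+18\eta e^{-\Lambda}.
\]
As $e^{-\Lambda}\leq EY$, we get $\Var Y\leq150\Lambda\eta\,EY$. By Chebyshev's inequality, $\Pr(Y<EY/2)$ is at most an absolute constant times $n\Lambda^2/M$. This is below $\delta'$ when $C_1$ is large. On the complementary event, $\Delta(\phi)\geq EY/648\geq10^{-6}/n$. Equation~(\ref{eq:adm}) removes the conditioning.
\end{proof}

\subsection{Step Three: The Power of the Elimination Test}

Fix any quantizer and any set ${\cal C}$ of labels, and form $g$ by Equation~(\ref{eq:g}). Define
\[
\pi_u=1-e^{-2M'R_u},\qquad\Gamma=\sum_{u\in{\cal C}}\pi_uR_ue_u^2,\qquad
\mu=\sum_uR_ue_ug_u,\qquad\nu=\sum_uR_ug_u^2 .
\]
Here $\pi_u$ is the probability that cell $u$ is seen in training.

\begin{lemma}\label{lem:power}
We have $E\mu=\Gamma$ and $\Var\mu\leq2\Gamma/M'$. There is a constant $C_2$ with the following property. Suppose that ${\cal C}$ has at most $K$ occupied cells, that $M'\geq n'$, and that
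\begin{equation}\label{eq:power}
n'\Gamma\geq C_2,\qquad n'M'\Gamma^2\geq C_2K .
\end{equation}
Then, for $\bD\sim P_b$, the inequality in Equation~(\ref{eq:test}) holds with probability at least $1-4\delta'$.
\end{lemma}

\begin{proof}
The $g_u$ are independent. For an occupied $u\in{\cal C}$, the total $T=A_u+B_u$ is Poisson with mean $\lambda=2M'R_u$. Given a value $T\geq1$, the variable $g_u$ has mean $e_u$ and variance at most $1/T$. So $Eg_u=\pi_ue_u$, and
\[
\Var g_u\leq E\,\frac{2\cdot\mathbf 1\{T\geq1\}}{T+1}+\pi_ue^{-\lambda}\leq\frac{3\pi_u}\lambda\leq\frac{2\pi_u}{M'R_u}.
\]
This proves the claims about $\mu$, and also $E\nu\leq\Gamma+2K/M'$. When $C_2$ is large, with probability at least $1-2\delta'$ we therefore have
\[
\mu\geq\Gamma/2,\qquad\nu\leq(\Gamma+2K/M')/\delta' .
\]
Given $g$, the $\zeta_j$ are i.i.d.\ with mean $2\mu$ and second moment at most $4\nu$. With conditional probability at least $1-2\delta'$,
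\[
\sum_j\zeta_j\geq2n'\mu-\sqrt{4n'\nu/\delta'},\qquad\sum_j\zeta_j^2\leq4n'\nu/\delta' .
\]
The test then rejects provided that $n'\mu^2>(1+t)^2\nu/\delta'$. This follows from Equation~(\ref{eq:power}) when $C_2$ is large.
\end{proof}

\section{Properties of the Pooled Razor}\label{sec:prop}

We first assemble the three steps into a finite-sample consistency property. We then show that no rule improves on the pooled razor by more than logarithmic factors, and finally compare it with scoring criteria.

\subsection{Finite-Sample Consistency}

The next proposition implies Theorem~\ref{thm:main}(i). It does not require the whole family to be resolvable.

\begin{proposition}\label{prop:cons}
Let $n_0\leq n\leq N$, and assume Equation~(\ref{eq:suff}) with $C=C(L,\delta)$ large. Let $\bP$ be arbitrary and $\bD\sim P_b$. With probability at least $1-2\delta$, the index $b$ survives, and every $a$ for which the pair $a,b$ is $(n,N)$-resolvable in $\bP$ is eliminated.
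\end{proposition}

\begin{proof}
In each test that could eliminate $b$, the $\zeta_j$ are independent and symmetric given $\phi$ and $g$. Condition also on their absolute values, as in \citet{efron1969}. Hoeffding's inequality bounds the rejection probability by $e^{-t^2/2}=\delta/(2L)$. There are $2(L-1)$ such tests, so $b$ survives with probability at least $1-\delta$.

We have $n'+\Xi\geq2nN^{1/6}\geq cn\ln^2N$. Hence Equation~(\ref{eq:suff}) ensures that $M'\geq\max(M,n')$, and the budget is exceeded with probability at most $\delta'$. It also ensures that
\begin{equation}\label{eq:three}
n'M'\geq C'n^2K_0,\qquad n'(M')^3\geq C'n^4K_1^3,\qquad n'M'\geq C'n^2K_1,
\end{equation}
where $C'$ can be made as large as we wish by increasing $C$.

Fix a resolvable pair $a,b$, and fix $\phi$ in the event of Proposition~\ref{prop:conc}. One of the two classes ${\cal C}$ has $\Delta_{\cal C}:=\sum_{u\in{\cal C}}R_ue_u^2\geq c/n$. We check Equation~(\ref{eq:power}) for that class.
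\begin{description}
\item[Heavy cells.] By Lemma~\ref{lem:geom}(i), $\pi_u\geq1/2$ on occupied cells, so $\Gamma\geq\Delta_{\cal C}/2$. By the same lemma there are at most $M\Delta_{\cal C}\leq2M'\Gamma$ occupied far cells. We may thus take $K=K_0+2M'\Gamma$. Equation~(\ref{eq:power}) follows from $n'\geq Cn$ and the first inequality in Equation~(\ref{eq:three}).

\item[Light cells.] Take $K=K_1$. Since $1/\pi_u\leq1+1/(M'R_u)$, the Cauchy--Schwarz inequality gives $\Delta_{\cal C}^2\leq\Gamma(\Delta_{\cal C}+K_1/M')$. Consequently
\[
\Gamma\geq c\min\Bigl(\frac1n,\ \frac{M'}{n^2K_1}\Bigr).
\]
For either value of the minimum, Equation~(\ref{eq:power}) follows from $n'\geq Cn$ and the last two inequalities in Equation~(\ref{eq:three}).
\end{description}
By Lemma~\ref{lem:power}, $a$ survives with total probability at most $7\delta'$. A union bound over $a$ finishes the proof.
\end{proof}

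This gives a form of Occam's razor for composite models with finitely many parameter values. Let $\mathbb M^{(1)},\mathbb M^{(2)},\ldots$ be subsets of $\{1,\ldots,L\}$, nested or not, listed by increasing complexity. Choose the first one with a surviving member. Suppose that the true index is $b$, and that it first appears in $\mathbb M^{(l_o)}$. On the event of Proposition~\ref{prop:cons}, the choice is never later than $\mathbb M^{(l_o)}$. It equals $\mathbb M^{(l_o)}$ if every member of the earlier models forms a resolvable pair with $b$.

\subsection{Lower Bounds for Arbitrary Rules}

The wrong simulators will be used to give each category a signature that an oracle can read. The idea of making categories identifiable through well-separated probabilities is taken from the two-sample lower bound of \citet{acharya2012}.

For $1\leq d\leq L-1$, let $h$ be the largest even integer not exceeding $(c_1N/\ln N)^{1/(d+2)}$, where $c_1$ is a small absolute constant. Put $K=h^d$, so that
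\begin{equation}\label{eq:K}
c\,(N/\ln N)^{d/(d+2)}\leq K\leq N .
\end{equation}
Take $K$ categories indexed by $j\in\{1,\ldots,h\}^d$, group them into fixed pairs, and put
\[
q_k(j)=\frac{h+j_k}{K(3h+1)},\qquad k=1,\ldots,d .
\]
Each $q_k$ has total mass $1/2$. Its values lie in $[\frac1{3K},\frac2{3K}]$, and distinct values differ by at least $1/(4hK)$. In the constructions below, $P_1$ and $P_2$ put their remaining mass on a common \emph{marker} category. Each $P_l$ with $l\geq3$ puts its remaining mass on a marker of its own. Every marker has mass at least $1/2$.

Consider a relative frequency with mean $q_k(j)$, based on at least $N$ independent draws. By Bernstein's inequality, it deviates from its mean by $1/(8hK)$ or more with probability at most $2\exp(-cN/h^{d+2})\leq N^{-2}$. Suppose that the simulations supply such a frequency for every $k$ and $j$. Then, with probability at least $5/6$, a label-blind rule recovers all the indices $j$ and recognizes each marker as the most frequent output of its simulator.

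The oracle can then use maximum likelihood. With correct labels, its error probability under $P_l$ is at most $\sum_{l'\neq l}\bigl(\sum_i\sqrt{P_l(i)P_{l'}(i)}\bigr)^n$. The affinities involving an index $l\geq3$ are at most $2^{-1/2}$. So the family is $(n,N)$-resolvable as soon as
\begin{equation}\label{eq:aff}
\sum_i\sqrt{P_1(i)P_2(i)}\leq1-\ell/n,\qquad\ell:=\ln(6L).
\end{equation}

We also need a way to hide informative categories among uninformative ones. Such masking is standard in closeness testing \citep{batu2013}, and \citet{diakonikolas2016} analyze it by mutual information. We use the following version, proved in Appendix~\ref{app:mask}.

\begin{lemma}\label{lem:mask}
Take $k$ disjoint pairs of categories and a marker, and let $T$ be a positive integer. Let $0<2v\leq w\leq1/T$, $kw\leq1/4$ and $\varrho\leq1/2$. Each pair is independently \emph{active} with probability $\varrho$, and \emph{passive} otherwise.

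Both members of a passive pair have mass $w$ under both $P_1$ and $P_2$. In an active pair, one member, chosen by a fair coin, has masses $(2v,0)$ under $(P_1,P_2)$, and the other has masses $(0,2v)$. The marker takes the remaining mass. For the two simulators $P_1,P_2$ under this prior,
\[
J^\ast_T\leq C\,k\varrho^2\,Tv^4/w^2 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Put $T=11N'$. If a prior gives probability at least $0.99$ to resolvable families, a competitive rule has average success probability at least $0.66$. Lemma~\ref{lem:one}(ii), applied to the pair $1,2$, then gives
\begin{equation}\label{eq:need}
J^\ast_T\geq1/(400n').
\end{equation}
We use one prior for each term of $\Xi$. In both, $P_3,\ldots,P_L$ are nonrandom. Their outputs are independent of everything else and do not affect $J_T^\ast$.
\begin{description}
\item[First term.] Take $d=L-1$ and $\eps^2=12\ell/n\leq1/4$. Let $\tau(j)$ be fair signs, opposite within pairs and independent between pairs. Put
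\[
P_1(j)=q_1(j)+\frac{\eps\tau(j)}{3K},\qquad P_2(j)=q_1(j)-\frac{\eps\tau(j)}{3K},\qquad P_l(j)=q_{l-1}(j)\quad(l\geq3).
\]
The pooled frequencies of the first two simulators have means $q_1(j)$. The affinity of $P_1$ and $P_2$ is at most $1-\eps^2/12$. So Equation~(\ref{eq:aff}) holds, and every such family is resolvable.

The law of $W$ does not depend on $\tau$. Hence
\[
|E(\sigma\mid W=j,\bX_T)|\leq\eps\,|E(\tau(j)\mid\bX_T)|,
\]
and the conditional mean vanishes at the marker. Reversing the signs of one pair changes each of $P_1,P_2$ by at most $C\eps^2/K$ in $\chi^2$ divergence. Conditioning on the other pairs therefore gives $I(\tau(j);\bX_T)\leq CT\eps^2/K$. Two applications of Equation~(\ref{eq:tri}) yield $J^\ast_T\leq CT\eps^4/K$. By Equation~(\ref{eq:need}), $N'\geq cn^2K/n'$.

\item[Second term.] For $L=2$ this term is at most $n\leq N'$. For $L\geq3$ take $d=L-2$, $w=1/T$ and $v=4\ell/(nK)$. We claim that
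\[
N'\geq c\,n^{4/3}K/(n')^{1/3}.
\]
If $2v>w$, then $N'\geq cnK$, and the claim follows from $n'\geq n$.

Otherwise put $P_l(j)=q_{l-2}(j)$ for $l\geq3$. Draw $P_1,P_2$ as in Lemma~\ref{lem:mask} on the $k=K/2$ pairs, with $\varrho=1/2$. The condition $kw\leq1/4$ holds because $K\leq N\leq N'$. With probability at least $0.99$ there are at least $K/8$ active pairs. The affinity is then at most $1-Kv/4=1-\ell/n$, so the family is resolvable. Equation~(\ref{eq:need}) and Lemma~\ref{lem:mask} give
\[
1/n'\leq CKT^3v^4\leq C(N')^3/(n^4K^3),
\]
which is the claim.
\end{description}
Inserting Equation~(\ref{eq:K}) in the two bounds completes the proof.
\end{proof}

\subsection{Comparison with Scoring Criteria}

Against a scoring criterion, it is enough to let one wrong simulator point at the informative categories.

\begin{proof}[Proof of Theorem~\ref{thm:score}(i)]
Put $T=11N'$, $w=1/T$ and $v=10/(nN)$. If $2v>w$, then $N'\geq cnN$ and we are done.

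Otherwise draw $P_1,P_2$ as in Lemma~\ref{lem:mask}, with $k=\lfloor T/4\rfloor\geq2N$ and $\varrho=N/k$. Let ${\cal B}$ be the set of categories charged by $P_1$ but not by $P_2$. With probability at least $0.99$ we have $N/2\leq|{\cal B}|\leq2N$. On this event, let $P_3$ put mass $1/2$ on its own marker and spread the rest evenly over ${\cal B}$. Off the event $P_3$ may be arbitrary. For $l\geq4$, let $P_l$ be the point mass at its own marker.

Consider the following label-blind $(n,N)$-rule. If $\bD$ contains the most frequent category of $\bX^{(l)}$ for some $l\geq3$, return that $l$. Failing this, return $1$ if $\bD$ and $\bX^{(3)}$ share a category, and $2$ if they do not.

On the event above, the markers are recognized with probability tending to one. The rule is then right under $P_2$, and it is right with probability at least $1-2^{-n}$ under $P_l$ for $l\geq3$. The expected number of distinct members of ${\cal B}$ in $\bX^{(3)}$ is at least $(1-e^{-1/4})N/2>0.11N$. By the bounded differences inequality there are at least $N/10$ of them with probability tending to one. Their $P_1$-mass is then at least $2/n$, so data from $P_1$ miss them with probability at most $e^{-2}$. Thus the family is $(n,N)$-resolvable for $n\geq n_0$.

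Now take a competitive scoring criterion, and consider the rule that returns the better of the models $1$ and $2$ according to $S_1,S_2$ and the tie-breaking order. When the truth is $1$ or $2$, this rule is right whenever the criterion is. It uses only $\bD$, $\bX^{(1)}$ and $\bX^{(2)}$. So Lemma~\ref{lem:one}(ii) applies with these two simulators alone, and Lemma~\ref{lem:mask} gives
\[
\frac1{400n'}\leq C\,\frac{N^2}k\,T^3v^4\leq C\,\frac{(N')^2}{n^4N^2}.
\]
This proves $N'\geq cn^2N/\sqrt{n'}$. The statement for $N=n$ follows from $n'\leq N'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}(ii)]
Let $\delta=1/(15L)$. To score model $a$, take training parts of independent $\Poi(m/4)$ sizes from the first halves of $\bX^{(a)}$ and $\bD$. They fail to fit with probability at most $\delta$, and in that case put $S_a=0$.

Let $g^{(1)}$ be the discriminator of Equation~(\ref{eq:g}) between the two training parts, with every category as its own cell and ${\cal C}$ the set of all cells. Let $g^{(2)}$ be the indicator of the set ${\cal U}$ of categories absent from both parts. For each of these two functions, take the difference between its averages over the second halves of $\bX^{(a)}$ and $\bD$.

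If $\bD\sim P_b$, the difference for a function $g$ has conditional mean $2\sum_ir_i\eps_ig_i$. Choose $C_3$ so that, by Chebyshev's inequality, both differences are within $C_3/\sqrt m$ of their means with probability at least $1-\delta$. Put $S_a=1$ if either difference exceeds $C_3/\sqrt m$ in absolute value, and $S_a=0$ otherwise. Then $S_b=0$ with probability at least $1-\delta$.

Let $\bP$ be $(n,n)$-resolvable and $a\neq b$. We show that, with probability at least $1-2\delta$, one of the two functions satisfies $|\sum_ir_i\eps_ig_i|\geq c/n$. For $m\geq Cn^2$ this gives $S_a=1$ with probability at least $1-4\delta$, and a union bound proves the theorem.

The pattern of $(W,\bX_{11n})$ is determined by $\bX_{11n}$ and by $W$ with all unsimulated categories merged into one cell. Put $\gamma=1/(800n)$. By Lemma~\ref{lem:one}(i) and Equation~(\ref{eq:delta}), there is therefore a fixed set ${\cal E}$ of at most $11Ln$ categories such that
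\[
\sum_{i\in{\cal E}}r_i\eps_i^2+R_\ast e_\ast^2\geq2\gamma,
\]
where $R_\ast$ and $e_\ast$ refer to the cell ${\cal A}\setminus{\cal E}$. In the notation of Lemma~\ref{lem:power} with $M'=m/4$, we have $\Gamma=E\sum_{i\notin{\cal U}}r_i\eps_i^2$. If $\Gamma\geq\delta\gamma/16$, the moment bounds of that lemma show that $g^{(1)}$ has the required property.

Suppose that $\Gamma<\delta\gamma/16$. For $m\geq Cn^2$,
\[
E\sum_{i\in{\cal E}\cap{\cal U}}r_i=\sum_{i\in{\cal E}}r_ie^{-mr_i/2}\leq\frac{|{\cal E}|}m\leq\frac{\delta\gamma}4 .
\]
It follows that $\sum_{i\in{\cal E}}r_i\eps_i^2\leq\Gamma+\delta\gamma/4<\gamma$, so $R_\ast e_\ast^2\geq\gamma$. By Markov's inequality, with probability at least $1-2\delta$ we have both $\sum_{i\in{\cal E}\cap{\cal U}}r_i\leq\gamma/4$ and $\sum_{i\notin{\cal U}}r_i\eps_i^2\leq\gamma/16$. Applying the Cauchy--Schwarz inequality on the complement of ${\cal E}\cup{\cal U}$ then gives
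\[
\Bigl|\sum_{i\in{\cal U}}r_i\eps_i\Bigr|\geq R_\ast|e_\ast|-\frac{\sqrt{R_\ast\gamma}}4-\frac\gamma4
\geq\frac34R_\ast|e_\ast|-\frac\gamma4\geq\frac\gamma2 .
\]
So $g^{(2)}$ has the required property.
\end{proof}

\section{Discussion and Conclusions}

The habit of scoring each model by itself comes from likelihood-based inference, where it is harmless. For categorical simulators on unrestricted alphabets it has a polynomial cost as soon as there are three candidates. With three models, the sample size needed to match an oracle of size $n$ rises from about $n^{5/4}$ to $n^2$, and no choice of discrepancy or penalty avoids this.

The JSD still identifies what must be preserved. An oracle that succeeds with $n$ observations has access to a divergence of order $1/n$. Rounded counts from all the simulators retain that order, and the two terms of Equation~(\ref{eq:xi}) are the costs of learning to use it on the near cells and on the light cells.

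The results are worst-case statements over resolvable families, and the constants have not been optimized. They assume a fixed number of fully specified simulators that includes the truth, i.i.d.\ output, and category names that agree between data and simulations. The benchmark makes no use of structure in those names, such as the geometry of a discretized continuous output. Continuous parameter spaces and the exact logarithmic factors in Theorem~\ref{thm:main} are not treated here.

\appendix

\section{Rounding of Binomial Counts}\label{app:round}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $s=s(x)$, and recall that $e^{-\Lambda/2}=M^{-5}$. The case $x=0$ is trivial. If $s=1$, the first distance is zero and the second bound is Hoeffding's inequality. So assume $s\geq2$, and hence $x\geq s^2\Lambda$.

Let $y\sim\Bin(x,1/2)$ without conditioning, and given $y$ let $z_0\sim\Bin(y,1/2)$. Then $z_0\sim\Bin(x,1/4)$, and given $z_0$ we have $y-z_0\sim\Bin(x-z_0,1/3)$. Put
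\[
f(z_0)=s\Pr(s\text{ divides }y\mid z_0)=\sum_{-s/2<j\leq s/2}E\bigl(e^{2\pi\mathrm{i}jy/s}\mid z_0\bigr).
\]
The law of $z$ has density $f/Ef$ with respect to that of $z_0$.

The $j$th term has modulus $\bigl(1-\frac89\sin^2(\pi j/s)\bigr)^{(x-z_0)/2}$. Since $|\sin(\pi j/s)|\geq2|j|/s$, this is at most $e^{-8j^2\Lambda/9}$ when $z_0\leq x/2$. On that event, $|f-1|\leq3e^{-8\Lambda/9}$. The complementary event has probability at most $e^{-x/8}$, and there $|f-1|\leq s$. Consequently
\[
E|f-1|\leq3e^{-8\Lambda/9}+se^{-s^2\Lambda/8}\leq5M^{-5}.
\]
The total variation distance in question is therefore
\[
\tfrac12E|f/Ef-1|\leq\tfrac12\bigl(|Ef-1|+E|f-1|\bigr)\leq5M^{-5}\leq xM^{-5}.
\]
Moreover, $\Pr(s\text{ divides }y)=Ef/s\geq1/(2s)$. Hoeffding's inequality for $y$ now gives
\[
\Pr\bigl(|\tilde x-x/2|>\sqrt{x\Lambda}\bigr)\leq4se^{-2\Lambda}\leq xM^{-5}.\qedhere
\]
\end{proof}

\section{The Information in Masked Categories}\label{app:mask}

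\begin{proof}[Proof of Lemma~\ref{lem:mask}]
The marker has the same mass under $P_1$ and $P_2$, and this mass is at least $1/2$. Let ${\cal F}$ reveal $W$, the simulations, and the states of all pairs that do not contain $W$. By Equation~(\ref{eq:tri}),
\[
J^\ast_T\leq E\bigl[E(\sigma\mid{\cal F})^2\bigr].
\]
The conditional mean is zero when $W$ is the marker.

Suppose that $W$ lies in a pair $A$, and that $s$ of the $2T$ simulated draws fall in $A$. Given also the state of $A$, the mean of $\sigma$ is zero if $A$ is passive. If $A$ is active, it is $\pm1$ according to the coin. Either member of an active pair equals $W$ with probability $v$, whatever the coin shows. So for $s=0$ the two outcomes of the coin remain equally likely, and $E(\sigma\mid{\cal F})=0$. For $s\geq1$ we use
\[
|E(\sigma\mid{\cal F})|\leq p:=\Pr(A\text{ is active}\mid{\cal F}).
\]

Changing $A$ from passive to active multiplies the mass of the marker by at most $1+4w$. By Bayes' formula, for $s\geq1$,
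\[
p\leq\frac\varrho{1-\varrho}\cdot\frac vw\Bigl(\frac{2v}w\Bigr)^s(1+4w)^{2T}\leq4e^8\varrho\,\frac{v^2}{w^2}.
\]
On the other hand,
\[
E\bigl[p\,\mathbf 1\{W\in A,\ s\geq1\}\bigr]=\Pr(A\text{ is active},\ W\in A,\ s\geq1)\leq\varrho\cdot2v\cdot4Tv .
\]
Multiplying these two bounds and summing over the $k$ pairs proves the lemma.
\end{proof}

\end{document}
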